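# Lossless hierarchical clustering: how many extra clusters are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal clusterings of different sizes are usually not nested. Known hierarchical algorithms for $k$-median and $k$-means pay for nesting with a constant factor in cost. We ask what must be paid in clusters if no cost may be lost. Every data set has one hierarchy that, for every $k$, reaches the optimal $k$-clustering cost with at most $k^4$ clusters. For metric $k$-median the exponent 4 is optimal. Every smaller exponent fails even when a sufficiently small fixed relative error is allowed. Euclidean $k$-means with unrestricted centers behaves differently: its optimal exponent is at least 2.2 but strictly below 4. In spaces of doubling dimension $\nu$, we show that $2^{O(\nu)}k$ clusters suffice for both problems, and that the exponential dependence is necessary for $k$-means. Finally, we apply the method to progressive coding of finite memoryless sources with arbitrary distortion measures. The worst-case multiplicative rate loss is exactly $e$.

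## 1. Introduction

A hierarchical clustering describes a data set at many granularities, each level refining the one above it. This consistency makes it useful for taxonomies and summaries, but it conflicts with optimality. Consider $k$-means on the points $0,2,3,5$ of the line. The best 2-clustering is $\{0,2\},\{3,5\}$, and the best 3-clustering is $\{0\},\{2,3\},\{5\}$. No hierarchy contains both.

Cai et al. [1] ask which levels of a hierarchy are meaningful, in the sense that their quality does not depend on the levels beneath them. Given a $\beta$-approximate algorithm in an $\alpha$-relaxed metric space, their framework selects intermediate levels with ratio $4\alpha^3\beta+\alpha$. Such levels are independent up to a constant factor.

We study full independence. For every $k$, the hierarchy must offer a level that is as good as an unconstrained $k$-clustering, and it may use more than $k$ clusters to do so. If only the sets of centers must be nested, $4k$ centers suffice [4], so one might expect a linear bound for nested clusters too. The true bound is polynomial.

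The contributions are as follows.

- We show that $k^4$ clusters always suffice, and that the exponent 4 is optimal for $k$-median. For any $m$ prescribed values of $k$, we determine the worst-case achievable level sizes up to a factor depending only on $m$.
- We separate Euclidean $k$-means from $k$-median. With unrestricted centers its exponent lies in $[2.2,4)$. With centers restricted to data points it is exactly 4.
- We show that $k$-means needs polynomially many extra clusters at every cost ratio below $4/3$, already for two levels.
- We give a lossless construction with $2^{O(\nu)}k$ clusters in doubling dimension $\nu$.
- We prove that the worst-case multiplicative rate loss of successive refinement is $e$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the general constructions, and Section 5 treats $k$-median and $k$-means. Section 6 covers low-dimensional spaces, Section 7 covers progressive summaries, and Section 8 concludes.

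## 2. Related work

Dasgupta and Long [6] gave a constant approximation for hierarchical $k$-center. Plaxton [17] did so for $k$-median and $k$-means, and Lin et al. [14] improved the constants. The best cost ratio attainable with exactly $k$ clusters on every level is called the price of hierarchy. It is at most 16 for $k$-median [5] and at most 32 for $k$-means [9]. Arutyunova and Röglin [2] determined it for $k$-center and diameter. Nikoleit et al. [16] proved a lower bound of $1.618$ for $k$-median. These results do not allow extra clusters.

Incremental clustering [15] nests the centers but lets points change clusters freely. The work closest to ours is that of Chrobak, Kenyon, Noga and Young [4]. They showed that lossless incremental $k$-median is equivalent to online bidding, with optimal size $4k$. We use their bidding bounds, and the instance in Section 5.1 adapts their product construction. The new feature is that nested partitions force sizes to multiply, so the bidding ratio becomes an exponent. Their instance does not apply to unrestricted Euclidean centers, where the answer is in fact different.

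In information theory, Equitz and Cover [8] showed that not every source can be described progressively at the optimal rates. The achievable rates were characterized in [18,7]. Lastras and Berger [13] bounded the additive loss for squared error by half a bit per coordinate. Section 6 gives a counterpart of their bound for a single finite data set. It uses net trees [11] and a decomposition modeled on approximate Voronoi diagrams [10].

## 3. Preliminaries

An instance consists of a set $D$ of $n$ points in a metric space, a power $z\in\{1,2\}$, and a set $Z\supseteq D$ of admissible centers. The cost of a partition $P$ of $D$ is
$$\operatorname{cost}(P)=\sum_{Q\in P}\min_{c\in Z}\sum_{x\in Q}d(x,c)^z .$$
Different clusters may use the same center, so refining a partition never increases its cost. Let $\mathrm{OPT}_k$ be the least cost of a partition with at most $k$ clusters. We write $P\wedge P'$ for the common refinement of two partitions.

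We consider three problems:

- In *$k$-median*, $z=1$ and $Z=D$.
- In *$k$-means*, the space is Euclidean, $z=2$, and $Z$ is the whole space.
- *Discrete $k$-means* is $k$-means with $Z=D$.

A *hierarchy* $H$ is a family of partitions, called levels, that is totally ordered by refinement. It includes $\{D\}$ and the partition into singletons. For $\gamma\ge1$, define
$$\operatorname{size}_H(k,\gamma)=\min\{|P|:P\in H,\ \operatorname{cost}(P)\le\gamma\,\mathrm{OPT}_k\}.$$
The *exponent* $\rho^*(\gamma)$ of a problem is the infimum of all $\rho$ for which there is a constant $C$ such that every instance has a hierarchy with $\operatorname{size}_H(k,\gamma)\le Ck^\rho$ for all $k$.

A *bid set* is a set $J\subseteq[m]=\{1,\dots,m\}$ containing $m$. Let $J[i]$ consist of the elements of $J$ up to and including the first one that is at least $i$.

**Lemma 1** (online bidding [4]).

(a) For every $\rho<4$ there is an $m$ such that every bid set has an $i\in[m]$ with $\sum_{j\in J[i]}j>\rho i$.

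(b) For all $0<r_1<\dots<r_m$ there is a random bid set with $\mathbb E\sum_{j\in J[i]}r_j\le e\,r_i$ for all $i$.

(c) For every $\rho<e$ there is an $m$ such that every random bid set has an $i\in[m]$ with $\mathbb E\sum_{j\in J[i]}j>\rho i$.

We also need one observation. Suppose $b_1,\dots,b_m\in[m]$ satisfy $b_i\ge i$. Then the running maxima of this sequence form a bid set $J$, and
$$J[i]\subseteq\{b_1,\dots,b_i\}\quad\text{for all }i. \tag{1}$$
This holds because the running maximum at time $i$ is already at least $i$.

## 4. A general framework for lossless hierarchies

Let $A$ be a $\beta$-approximate algorithm, and let $A(k)$ be its partition into at most $k$ clusters. The basic construction intersects a sparse sequence of its outputs.

**Algorithm 1.** Lossless hierarchy (data set $D$, algorithm $A$)

1. Set $P=\{D\}$.
2. For $j=0,1,\dots$, set $k_j=2^{2^j}$, replace $P$ by $P\wedge A(\min\{k_j,n\})$, and output $P$ as a level.
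3. Stop after the first $j$ with $k_j\ge n$.

**Theorem 1.** Algorithm 1 achieves $\operatorname{size}_H(k,\beta)\le k^4$ for all $k$. Moreover, for any $k_1<\dots<k_m$ and any bid set $J$, some hierarchy satisfies $\operatorname{size}_H(k_i,\beta)\le\prod_{j\in J[i]}k_j$ for all $i$.

*Proof.* The cases $k\le2$ are immediate. If $k_{j-1}<k\le k_j$, level $j$ costs at most $\beta\,\mathrm{OPT}_k$. Its size is at most $k_0k_1\cdots k_j<k_j^2=k_{j-1}^4<k^4$. For the second claim, intersect the partitions $A(k_j)$, $j\in J$, in increasing order. ∎

The proof uses no triangle inequality, so it applies to every $\alpha$-relaxed metric.

We next give a condition under which the exponent 4 can be beaten. The first tool averages two hierarchies without rounding error. It uses iterated rounding in the style of Beck and Fiala [3].

**Lemma 2.** Let $P(\ell)$ and $Q(\ell)$ be partitions of $D$ that become finer as $\ell$ grows. Some hierarchy has, for every $\ell$, a level with at most $2(|P(\ell)|+|Q(\ell)|)$ clusters and cost at most $\frac12(\operatorname{cost}P(\ell)+\operatorname{cost}Q(\ell))$.

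*Proof.* List the distinct pairs in order as $(P_i,Q_i)$, $i=1,\dots,T$. The sum $|P_i|+|Q_i|$ strictly increases, so it is at least $i$. Let $p_i(x)$ and $q_i(x)$ be the costs of $x$ in these partitions under optimal centers. For $y\in[0,1]^D$ put
$$\Phi_i(y)=\sum_x \big(y_xp_i(x)+(1-y_x)q_i(x)\big).$$

Start with $y\equiv\frac12$ and process $i=T,T-1,\dots,0$. While more than $i$ coordinates are fractional, some nonzero direction supported on them preserves $\Phi_1,\dots,\Phi_i$. Move along it until another coordinate becomes integral. Let $E_i$ be the set of fractional coordinates at the end of stage $i$. Then $|E_i|\le i$ and $E_i\subseteq E_{i+1}$.

Let $D'$ be the set of points whose final value is 1. Level $i$ consists of the singletons of $E_i$, the restriction of $P_i$ to $D'\setminus E_i$, and the restriction of $Q_i$ to the remaining points. These levels are nested and have the claimed sizes.

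At the end of stage $i$, all coordinates outside $E_i$ are final and $\Phi_i$ still has its initial value. Singletons cost nothing, which gives the cost bound. ∎

For real $r>0$, let $f(r)=\mathrm{OPT}_{\lfloor2^r\rfloor}$, and let $\Omega(r)$ be a corresponding optimal partition. Put $\tau=1.01$. We call $r$

- *$\gamma$-flat* if $f(r)+f(\tau^3r)\le2\gamma f(\tau r)$;
- *mergeable* if $\Omega(2r)$ has a coarsening with at most $2^r$ clusters and cost at most $f(r/1.1)$.

At a flat point, half of the data can postpone a refinement because the other half is ahead. At a mergeable point, one multiplication of sizes can be skipped.

**Theorem 2.** For every $K>1$ there are $\rho<4$ and $C$ with the following property. If every interval $[u,Ku]$, $u\ge1$, contains a $\gamma$-flat or mergeable point, then some hierarchy has $\operatorname{size}_H(k,\gamma)\le Ck^\rho$ for all $k$.

*Proof.* We build two sequences of partitions, numbered 0 and 1, and average them. *Placing a bid* $b$ replaces the current partition $P$ by $P\wedge\Omega(b)$ and adds $b$ to a counter $\sigma$. Afterwards $\log_2|P|\le\sigma$ and $\operatorname{cost}(P)\le f(b)$.

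Fix an integer $W$ that is large in terms of $K$. Put $r_0=1$ and $r_1=2^W$. For $t\ge2$, choose a flat or mergeable point $r_t\in[2^{tW},K2^{tW}]$. A point of both kinds is treated as flat. Sequence $t\bmod2$ will visit $r_t$. Just after leaving it, its last bid $b$ and its counter will satisfy
$$2r_t\le b\le2.02\,r_t,\qquad\sigma\le1.995\,b. \tag{2}$$
For $t=0,1$ we obtain (2) by starting sequence $t$ with the single bid $2r_t$.

*Travelling from $r_t$ to $r_{t+2}$.* Write $r_{t+2}=2^NYb$ with $N$ an integer and $Y\in[2,4)$. Then $N=2W+O_K(1)$. Let $b_j=2^jy_jb$, and place the bids $b_1,\dots,b_N$. Here $y$ is one of
$$y'_j=1+(Y-1)\min\{1,3j/N\},\qquad y''_j=1+(Y-1)j/N .$$
Both sequences are concave and nondecreasing, with $y_0=1$, $y_1\le1.001$ and $y_N=Y$. Let $\sigma_j$ be the counter after $b_j$. We claim that
$$\sigma_j\le4b_{j-1}-0.003\,b .$$
For $j=1$ this follows from (2). The induction step is the inequality $4b_{j-1}+b_{j+1}\le4b_j$, which is the concavity of $y$.

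Since $b_{j-1}\le2^{3W}b$, we obtain $\sigma_j\le\rho\,b_{j-1}$ for $\rho=4-0.003\cdot2^{-3W}$. On arrival, the last bid is $r_{t+2}$ and $\sigma_N\le4b_{N-1}\le2r_{t+2}$.

We choose $y$ so that no bid lies in $I=[r_{t+1},\tau^3r_{t+1}]$. To see that this is possible, note that a bid in $I$ has index $j=W+O_K(1)$, so $j/N\in[0.49,0.51]$. For such indices, $y'_j=Y$ and $y''_j/Y\in[0.6,0.8]$. If both choices had a bid in $I$, the ratio of these bids would be a power of two times a number in $[0.6,0.8]$. It would also lie in $[\tau^{-3},\tau^3]$, which is impossible.

*Leaving $r=r_t$ for $t\ge2$.* If $r$ is flat, place the bid $2.02r$. Then $\sigma\le4.02r$, and (2) holds.

If $r$ is mergeable, change the preceding step so that it uses the coarsening of $\Omega(2r)$ in place of $\Omega(r)$. That partition costs at most $f(r/1.1)$. Now place the bid $2r$. Since $\Omega(2r)$ refines the coarsening, we may remove the bid $r$ from the counter. Then $\sigma\le3r$, and (2) holds again.

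*The guarantee.* Let $\ell=\log_2k>2^{W+1}$. In each sequence take the last partition whose counter is at most $\rho\ell$. To bound its cost, let $b^-<\ell\le b^+$ be consecutive bids of that sequence.

1. Suppose $b^+$ is a travelling bid. Its counter is at most $\rho b^-<\rho\ell$. Its cost is at most $f(\ell)$, except possibly when $b^+$ is a mergeable $r_t$ and $\ell>r_t/1.1$. In that case the next partition has counter at most $3r_t<3.3\ell$ and cost at most $f(\ell)$.
2. Suppose $b^-=r_t$ is mergeable, or is flat with $\ell\ge\tau r_t$. The counter after $b^+$ is at most $3.99\ell\le\rho\ell$, and the cost is at most $f(\ell)$.
3. Otherwise $b^-=r_t$ is flat and $r_t<\ell<\tau r_t$. This sequence has cost at most $f(r_t)$. The other sequence is travelling and has no bid in $[r_t,\tau^3r_t]$. Its first bid beyond $r_t$ has counter at most $\rho\ell$, so it has cost at most $f(\tau^3r_t)$. The average of the two costs is at most $\gamma f(\tau r_t)\le\gamma f(\ell)$.

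In all cases the average cost is at most $\gamma\,\mathrm{OPT}_k$. Lemma 2 gives a level with at most $4k^\rho$ clusters. Smaller values of $k$ are covered by enlarging $C$. ∎

To check the hypothesis, we will use the grid $u_i=\tau^iu$ and the decrements $\Delta_i=f(u_i)-f(u_{i+1})\ge0$. If $u_i$ is not $\gamma$-flat, then
$$\Delta_i>\Delta_{i+1}+\Delta_{i+2}+2(\gamma-1)f(u_{i+1}). \tag{3}$$

## 5. Two case studies

### 5.1. k-Median clustering

When centers are data points, the second part of Theorem 1 has a converse. It is important that $\varepsilon$ below does not depend on the sizes $k_i$.

**Theorem 3.** For every $m$ and $z\in\{1,2\}$ there is an $\varepsilon>0$ with the following property. For all $k_1<\dots<k_m$ there is a Euclidean point set $D$, with $Z=D$, on which every hierarchy $H$ admits a bid set $J$ such that
$$\operatorname{size}_H(k_i,1+\varepsilon)\ge\frac1{2m^m}\prod_{j\in J[i]}k_j\qquad\text{for all }i .$$

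*Proof.* Put
$$a=(2m-1)^{z/2},\quad w=(2m)^{z/2}-a,\quad\delta=\frac1{8m},\quad\varepsilon=\frac{w\delta^m}{2(a+w)},\quad\Pi=\prod_jk_j .$$

*The instance.* For each tuple $(x_1,\dots,x_m)\in\prod_j[k_j]$ create the same large number of *clients*, $M$ in total. Place client $x$ at $\sum_je_{j,x_j}+\sqrt m\,e_x$. All the vectors $e$ are orthonormal, and $e_x$ is private to $x$.

For $j\in[m]$ and $v\in[k_j]$, add a *hub* $(j,v)$ at $\theta_je_{j,v}$. The squared distance from $x$ to its own hub $(j,x_j)$ is $2m-1+(1-\theta_j)^2$. Choose $\theta_j\in(0,1)$ so that this hub serves $x$ at cost $a+w\delta^j$. Every other hub, and every other client, serves $x$ at cost at least $a+w$.

There are at most $m\Pi$ hubs, and any hub serves any other at cost at most 2. Opening the hubs $(i,\cdot)$ therefore gives
$$(1+\varepsilon)\mathrm{OPT}_{k_i}\le M(a+w\delta^i)+\tfrac12Mw\delta^m+4m\Pi. \tag{4}$$

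*Extracting bids.* Let $P_i$ be the coarsest level of cost at most $(1+\varepsilon)\mathrm{OPT}_{k_i}$. Then $P_{i+1}$ refines $P_i$. Fix an optimal center for every cluster.

If $|P_i|>\Pi$, the claim for $i$ holds for every $J$, and we set $b_i(x)=m$ for all clients. Otherwise, set $b_i(x)=j$ if the center of $x$ in $P_i$ is its own hub $(j,x_j)$, and $b_i(x)=0$ if it is none of its own hubs. In this case at most $\Pi$ clients are their own centers, so
$$\operatorname{cost}(P_i)\ge Ma+w\delta^{i-1}\,|\{x:b_i(x)<i\}|-\Pi(a+w).$$
Take $M$ so large that $4m\Pi+\Pi(a+w)\le\frac12Mw\delta^m$. Comparison with (4) shows that at most $2\delta M=M/(4m)$ clients have $b_i(x)<i$.

Hence at least half of the clients satisfy $b_i(x)\ge i$ for all $i$. Among them, a set $X$ of at least $M/(2m^m)$ clients shares one vector $(b_1,\dots,b_m)$. Let $J$ be the set of its running maxima.

*Counting clusters.* Suppose $|P_i|\le\Pi$. Two clients of $X$ in one cluster of $P_i$ share their center in every $P_l$ with $l\le i$. They therefore agree in coordinates $b_1,\dots,b_i$, and by (1) in all coordinates of $J[i]$. So each cluster contains at most $M/\prod_{j\in J[i]}k_j$ clients of $X$, and the bound follows. ∎

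**Theorem 4.**

(a) For $k$-median and for discrete $k$-means, $\rho^*(1)=\lim_{\gamma\downarrow1}\rho^*(\gamma)=4$. For $k$-median this holds even on Euclidean inputs.

(b) For $k$-median, $\rho^*(\gamma)<4$ for every fixed $\gamma>1$.

*Proof.* (a) The upper bound is Theorem 1 with an exact algorithm. Given $\rho<4$, take $m$ from Lemma 1(a) and $\varepsilon$ from Theorem 3. Since there are finitely many bid sets, there is a $g>0$ such that each has an $i$ with $\sum_{j\in J[i]}j\ge\rho i+g$. Apply Theorem 3 with $k_j=q^j$. Every hierarchy then has an $i$ with
$$\operatorname{size}_H(k_i,1+\varepsilon)\ge\frac{q^g}{2m^m}\,k_i^\rho .$$
As $q$ is arbitrary, $\rho^*(1+\varepsilon)\ge\rho$.

(b) Assign each cluster of $\Omega(2r)$ to the center of $\Omega(r)$ nearest to its own center. By the triangle inequality, this coarsening costs at most $f(r)+2f(2r)\le3f(r)$. So $r$ is mergeable whenever $3f(r)\le f(r/1.1)$.

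Suppose that none of $u_0,\dots,u_{9h}$ is $\gamma$-flat or mergeable. Since $\tau^9<1.1$, we get $f(u_{9h})>3^{-h}f(u_0)$. On the other hand, (3) gives $\Delta_{i+2}<\Delta_i/2$ for $i<9h$. Hence
$$2(\gamma-1)f(u_{9h})<\Delta_{8h}\le16^{-h}f(u_0).$$
These bounds conflict when $h$ is large in terms of $\gamma$. Theorem 2 therefore applies with $K=\tau^{9h}$. ∎

### 5.2. k-Means clustering

With unrestricted centers, the Pythagorean identity bounds the loss from merging by a difference of optimal costs. This lowers the exponent even at ratio exactly 1.

**Theorem 5.** For $k$-means in arbitrary dimension, $\rho^*(1)<4$.

*Proof.* For a partition $P$, let $\mu_P(x)$ be the centroid of the cluster of $x$. If $P'$ refines $P$, then
$$\sum_x\|\mu_P(x)-\mu_{P'}(x)\|^2=\operatorname{cost}(P)-\operatorname{cost}(P').$$
Let $P=\Omega(r)$, $Q=\Omega(2r)$ and $T=f(r)-f(3r)$. The partition $P\wedge Q$ has at most $2^{3r}$ clusters, so it costs at least $f(3r)$. Apply the identity to $P$ and to $Q$, each with the refinement $P\wedge Q$. The triangle inequality then gives $\sum_x\|\mu_P(x)-\mu_Q(x)\|^2\le4T$.

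Assign each cluster of $Q$ to the centroid of $P$ nearest to its own centroid. This coarsening costs at most $f(2r)+4T\le f(r)+4T$. So $r$ is mergeable if $f(r/1.1)-f(r)\ge4T$.

Suppose that none of $u_0,\dots,u_{120}$ is 1-flat. All these points lie in $[u,4u]$. By (3), $\Delta_i-\Delta_{i+1}\ge\Delta_{i+2}$, and telescoping gives $\Delta_i\ge\sum_{j=i+2}^{122}\Delta_j$.

Take $r=u_5$. Since $\tau^{111}>3$, each of $\Delta_0,\dots,\Delta_3$ is at least $f(r)-f(3r)$. Since $r/1.1<u_0$, the point $r$ is mergeable. Theorem 2 now applies with $K=4$ and $\gamma=1$. ∎

For lower bounds we use products of simplices. Fix positive integers $r_1<\dots<r_m$ and weights $g_j>0$ with sum $G$. For $R\subseteq[m]$, write $r(R)=\sum_{j\in R}r_j$ and $g(R)=\sum_{j\in R}g_j$. Let $D_q$ consist of the points $\sum_j\sqrt{g_j}\,e_{j,x_j}$ with $x\in\prod_j[q^{r_j}]$.

**Lemma 3.** Fix $\gamma$, $\rho$ and $C$. Suppose that for infinitely many $q$ the set $D_q$ has a hierarchy with $\operatorname{size}_H(q^{r_i},\gamma)\le Cq^{\rho r_i}$ for all $i$. Then there is a random chain $R_1\subseteq\dots\subseteq R_m\subseteq[m]$ such that, for all $i$,
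$$r(R_i)\le\rho r_i\ \text{ always},\qquad G-\mathbb E\,g(R_i)\le\gamma(G-g_i).$$

*Proof.* Let $x$ be a uniformly random point. Let $p_j(x,P)$ be the fraction of its cluster in $P$ that agrees with it in coordinate $j$. Expanding the squared norms of the centroids gives
$$\operatorname{cost}(P)/n=G-\mathbb E\sum_jg_jp_j(x,P).$$
Partitioning by coordinate $i$ shows that $\mathrm{OPT}_{q^{r_i}}\le n(G-g_i)$.

Let $P_i$ be the coarsest level of cost at most $\gamma\,\mathrm{OPT}_{q^{r_i}}$. Let $R_i(x)$ be the set of all $j$ with $p_j(x,P_l)\ge1/\ln q$ for some $l\le i$. Then
$$G-\mathbb E\,g(R_i)\le\gamma(G-g_i)+G/\ln q .$$

Within one cluster of $P_i$, the condition $j\in R_i(x)$ leaves at most $m\ln q$ possible values for $x_j$. Therefore
$$\Pr[R_i(x)=R]\le|P_i|\,(m\ln q)^m\,q^{-r(R)} .$$
This tends to zero when $r(R)>\rho r_i$. For points that violate some size constraint, replace the chain by empty sets. There are finitely many chains, so their distributions converge along a subsequence of the values $q$. The limit has the stated properties. ∎

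**Theorem 6.** Let $\varphi=(1+\sqrt5)/2$. For $k$-means:

(a) There is an $\varepsilon>0$ with $\rho^*(1+\varepsilon)\ge2.2$.

(b) If $\gamma<4/3$, then $\rho^*(\gamma)\ge\varphi$, and two values of $k$ suffice to force this.

*Proof.* (a) Take $r_j=j$, $g_j=j^2$, $\rho=2.2$ and $\varepsilon=1/G$. If the exponent were below $\rho$, Lemma 3 would give a random chain with $\mathbb E\,g(R_i)\ge i^2-1$. Then
$$\mathbb E\sum_{i=1}^m\frac{g(R_i)}{i^3}\ge\ln m-2. \tag{5}$$

Now fix any chain with $r(R_i)\le\rho i$ for all $i$. List its elements in order of entry, and let $0=T_0<T_1<T_2<\cdots$ be their running sums. These sums are at most $\rho m$. The $l$-th element belongs to $R_i$ only if $i\ge T_l/\rho$.

Put $v_l=1-T_{l-1}/T_l$. Since $\sum_{i\ge y}i^{-3}\le\frac1{2y^2}+\frac1{y^3}$, the $l$-th element contributes at most
$$\frac{\rho^2}2v_l^2+\rho^3\frac{v_l^2}{T_l}$$
to the sum in (5). The first element contributes $O(1)$. For $l\ge2$ we have $v_l^2/T_l\le1/T_{l-1}-1/T_l$, so the second terms also total $O(1)$.

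For the first terms we use the inequality $v^2\le0.41\ln\frac1{1-v}$ on $[0,1)$. To check it, note that the right side minus the left side vanishes at 0 and initially increases. Its only interior local minimum is at $v=(1+\sqrt{0.18})/2$, where it exceeds $0.003$.

It follows that $\sum_{l\ge2}v_l^2\le0.41\ln(\rho m)$. The whole sum is thus at most $0.9922\ln m+O(1)$, which contradicts (5) for large $m$.

(b) Given $\rho<\varphi$, choose integers with $r_2>\rho r_1$ and $r_1+r_2>\rho r_2$, and take $(g_1,g_2)=(1,2)$. In Lemma 3, $R_1$ cannot contain 2, and $R_2$ cannot contain both elements. With $p=\Pr[1\in R_1]$, the two cost conditions imply $3-p\le2\gamma$ and $1+p\le\gamma$. Adding them gives $\gamma\ge4/3$. So for $\gamma<4/3$ and any $C$, the size bound fails on $D_q$ for all large $q$. ∎

The exponent $\varphi$ is optimal for two prescribed values $k_1<k_2$. In Theorem 1, use $J=\{2\}$ if $k_2\le k_1^\varphi$, and $J=\{1,2\}$ otherwise.

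**Table 1.** Optimal exponents of the number of clusters.

| Problem | Cost ratio | Exponent |
|---|---|---|
| $k$-median, all $k$ | $1$ | $4$ |
| $k$-median, all $k$ | $\gamma>1$ | below $4$, tending to $4$ as $\gamma\downarrow1$ |
| Discrete $k$-means, all $k$ | $1$ | $4$ |
| $k$-means, all $k$ | $1$ | in $[2.2,4)$ |
| $k$-means, two values of $k$ | $1\le\gamma<4/3$ | $(1+\sqrt5)/2$ |

## 6. Designing lossless hierarchies in low dimension

Suppose every ball of the space can be covered by $2^\nu$ balls of half its radius, where $\nu\ge1$ is an integer. Then a ball of radius $R\ge s$ contains at most $(4R/s)^\nu$ points with pairwise distances above $s$.

The idea is to approximate Voronoi partitions by nested ones, and to cancel the resulting error with a few greedily chosen centers. For a finite nonempty $F\subseteq Z$, let $c(F)=\sum_xd(x,F)^z$. Let $\lambda(F)$ be the largest decrease of $c(F)$ obtainable by adding one point of $D$.

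**Lemma 4.** For finite nonempty sets $F_0\subseteq F_1\subseteq\dots\subseteq F_T\subseteq Z$, there are successively finer partitions $P_0,\dots,P_T$ with
$$|P_j|\le2^{O(\nu)}|F_j|,\qquad\operatorname{cost}(P_j)\le c(F_j)+\tfrac14\lambda(F_j)|F_j| .$$

*Proof.* Put $L=16\nu+16$ and $\Lambda=2^L$. Build a net tree on $D$ whose scales $s$ are powers of two. Nodes of scale $s$ are data points with pairwise distances above $s$. Each node of scale $s/2$ has a parent of scale $s$ within distance $s$. At all sufficiently small scales, every data point is a node. Thus every point is within $2s$ of its ancestor of scale $s$. The root is a single node of scale above $\Lambda\operatorname{diam}(D\cup F_T)$.

Fix $F=F_j$. Call a node $v$ of scale $s$ *active* if there are $p,p'\in F$ with
$$d(v,p)\le4s\quad\text{and}\quad s/\Lambda\le d(p,p')\le12s .$$
Mark the root and all children of active nodes. Let $P_j$ group the data points by their lowest marked ancestor. The marked set grows with $F$, so the partitions are nested.

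*Size.* Order $F$ by farthest-point traversal. The insertion radius of a point is its distance to the earlier points, and is infinite for the first point. The points of insertion radius above $s/(4\Lambda)$ cover $F$ within that distance.

For an active node $v$, the witnesses $p$ and $p'$ have distinct representatives in this cover. The later representative has insertion radius in $(s/(4\Lambda),13s]$ and lies within $17s$ of $v$. Charge $v$ to it.

Each point of $F$ is charged at no more than $L+6$ scales, by at most $68^\nu$ nodes per scale. Each node has at most $8^\nu$ children. Hence $|P_j|\le2^{10\nu}(L+7)|F|$.

*Cost.* Consider a cluster $Q$ whose marked node $v$ has scale $s$. No point of $Q$ has an active ancestor of scale at most $s$. If $d(v,F)>4s$, use $v$ as the center. It serves every point of $Q$ at least as well as $F$ does.

Otherwise, use a center $p\in F$ within $4s$ of $v$. For each $x\in Q$, a nearest point of $F$ lies within $12s$ of $p$. Since $v$ is inactive, it is in fact at distance less than $s/\Lambda$ from $p$. Let $\delta$ be the largest of these distances over $x\in Q$. If $\delta=0$, there is no loss.

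If $\delta>0$, let $s'$ be the largest power of two that is at most $\Lambda\delta$. Then $s'<s$ and $s'/\Lambda\le\delta\le12s'$. For each $x\in Q$, the ancestor of scale $s'$ is inactive, so it is more than $4s'$ from $p$. Therefore
$$d(x,p)>2s'>\Lambda\delta,\qquad d(x,F)\ge d(x,p)-\delta\ge d(x,p)/2 .$$

Split $Q$ into rings $R<d(x,p)\le2R$, where $R=2^t\Lambda\delta$ and $t\ge0$. A ring is covered by $32^\nu$ balls of radius $R/4$ centered at data points. Adding the center of one ball to $F$ saves at least $(R/4)^z$ for each ring point in that ball. So the ring has at most $32^\nu\lambda(F)(4/R)^z$ points.

Each of these points loses at most $z\delta(2R)^{z-1}$ by using $p$. The ring thus loses at most $64\cdot32^\nu\lambda(F)\delta/R$, and the cluster loses at most $2^{7+5\nu-L}\lambda(F)$. Over all clusters, the loss is at most
$$(L+7)\,2^{7+15\nu-L}\lambda(F)|F|\le\tfrac14\lambda(F)|F| . \qquad∎$$

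**Theorem 7.** In doubling dimension $\nu$, for $z\in\{1,2\}$ and $Z\supseteq D$, any $\beta$-approximate algorithm yields a hierarchy with $\operatorname{size}_H(k,\beta)\le2^{O(\nu)}k$ for all $k$, using $O(\log n)$ calls. Conversely, for $k$-means in $\mathbb R^\nu$ with $\nu$ large, a factor $2^{\Omega(\nu)}$ is necessary even at cost ratio $1.25$.

*Proof.* Start with $F_{-1}=\emptyset$. For $j=0,\dots,\lceil\log_2n\rceil$, form $F_j$ from $F_{j-1}$ in two steps. First add the centers of $A(\min\{2^j,n\})$. Then, $2^j$ times, add the data point that decreases the cost most. We have $|F_j|<4\cdot2^j$.

The gain from adding a given center can only shrink as the set grows. Hence each greedy step gains at least $\lambda(F_j)$, and
$$c(F_j)\le\beta\,\mathrm{OPT}_{2^j}-2^j\lambda(F_j).$$
Lemma 4 gives $\operatorname{cost}(P_j)\le\beta\,\mathrm{OPT}_{2^j}$. For a given $k$, use $j=\lceil\log_2k\rceil$.

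For the converse, take the sets $D_q$ of Theorem 6(b) with $\gamma=1.3$, $\rho=1.5$ and $C=1$. They have $q^{O(1)}$ points. By the Johnson–Lindenstrauss lemma [12], they embed in dimension $O(\log q)$ with all squared distances multiplied by factors in $[1,1.04]$. The $k$-means cost of a partition is a nonnegative combination of squared distances, so it changes by such a factor too. After the embedding, every hierarchy has some $k\ge q$ with $\operatorname{size}_H(k,1.25)>k^{1.5}\ge\sqrt q\,k$. ∎

## 7. Application to progressive summaries

A hierarchy is also a progressive code: naming a cluster on a finer level adds bits and lowers the error. When many independent samples are coded together, rates can be averaged over them. This changes the constant from 4 to $e$.

Let $X$ be a source on a finite alphabet, and let $d\ge0$ be any distortion measure with a finite reproduction alphabet. The rate–distortion function is $\mathcal R(t)=\min\{I(X;Y):\mathbb E\,d(X,Y)\le t\}$. Fix attainable distortions $t_1>\dots>t_m$. Cumulative rates $R_1\le\dots\le R_m$ are achievable by a progressive code exactly when there are $Y_1,\dots,Y_m$ with
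$$\mathbb E\,d(X,Y_i)\le t_i,\qquad I(X;Y_1,\dots,Y_i)\le R_i\qquad\text{for all }i \tag{6}$$
(see [18,7]).

**Theorem 8.** The rates $R_i=e\,\mathcal R(t_i)$ are always achievable. No constant smaller than $e$ works for all finite sources, distortion measures and numbers of stages.

*Proof.* Stages of rate zero can use a constant reproduction, so we omit them. The remaining rates $r_j=\mathcal R(t_j)$ are distinct by convexity. Take optimal reproductions $U_j$ that are conditionally independent given $X$. Take an independent random bid set $J$ from Lemma 1(b), and set $Y_i=U_{\max J[i]}$. The distortion constraints hold, and
$$I(X;Y_1,\dots,Y_i)\le I\big(X;(U_j)_{j\in J[i]}\mid J\big)\le\mathbb E\sum_{j\in J[i]}r_j\le e\,r_i .$$

For the converse, fix $\rho<e$ and take $m$ from Lemma 1(c). Let $X$ be uniform on $\prod_{j\le m}[q^j]$, and let $0<\delta<1/m$. A reproduction $(j,v)$ has distortion $\delta^j$ if $X_j=v$, and distortion 1 otherwise. With $t_i=\delta^i$, we have $\mathcal R(t_i)\le i\log q$.

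Given $Y_1,\dots,Y_m$ satisfying (6), let $b_i=j$ if $Y_i=(j,X_j)$, and $b_i=0$ if there is no such $j$. The reproductions $Y_1,\dots,Y_i$, together with $b_1,\dots,b_i$, reveal the coordinates named by the nonzero $b_l$. Hence
$$R_i\ge\log q\cdot\mathbb E\sum_{j\in\{b_1,\dots,b_i\}}j\;-\;m\log(m+1).$$

By Markov's inequality, $b_i\ge i$ holds for all $i$ with probability at least $1-m\delta$. Conditioned on this event, the running maxima form a random bid set. By (1) and Lemma 1(c), some $i$ has
$$R_i\ge(1-m\delta)\,\rho\,i\log q-m\log(m+1).$$
Taking $\delta$ small and $q$ large rules out every constant below $\r$, where we write $\r=\rho$. Since $\rho<e$ was arbitrary, the theorem follows. ∎

## 8. Conclusion

The cost of nesting can be removed completely by using more clusters. In the worst case the number required is polynomial in $k$, with exponent exactly 4 for $k$-median. In fixed doubling dimension it is linear.

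We have not determined the exponent of Euclidean $k$-means. Our proof places it strictly below 4, but the gap obtained is extremely small, and the construction uses optimal clusterings, so it is not an efficient algorithm. Finding this exponent, and the full function $\rho^*(\gamma)$ for either problem, remains open.
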